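# Exact max flow with polynomial capacities in randomized polylogarithmic time and nearly matrix multiplication work

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the maximum flow problem on directed networks with $n$ vertices, arbitrary depth, and integral capacities at most $U$. Let $\omega$ be an exponent of matrix multiplication. For every fixed $\gamma>0$ we give a Las Vegas algorithm that uses $O(n^{\omega+\gamma})$ processors and finds a maximum flow in $O(\operatorname{polylog}(n)\log U)$ expected time. The degree of the polylogarithm depends on $\gamma$. For polynomial capacities on dense networks, this matches, up to the factor $n^\gamma$, the best processor bound known for deciding in polylogarithmic time whether the sink is reachable at all. The earlier bounds we know of for flows exceed $n^4$. When only the vertices have capacities, $O(n^\omega)$ processors suffice for $\operatorname{polylog}(nU)$ expected time. The main tool is an operation on a matrix of weighted path counts that doubles all capacities without enlarging the matrix. We also give a randomized algorithm that finds a common basis of two matrices over a large prime field in polylogarithmic time and matrix multiplication work.

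## 1. Introduction

Let $G=(V,E)$ be a directed graph with $n$ vertices, $m$ edges and no parallel edges. It has a source $s$, a sink $t$, and a capacity $u_e\ge0$ on each edge. An *$s$-$t$ flow* assigns to each edge a number $0\le f_e\le u_e$, so that inflow equals outflow at all vertices except $s$ and $t$. Its *value* is the net inflow at $t$, and $M^*$ denotes the largest possible value. The graph may contain cycles. We fix a constant $\omega\le 3$ such that a recursive bilinear algorithm with rational coefficients multiplies $n\times n$ matrices in $O(n^\omega)$ operations. For instance, one may take $\omega=2.372$ [2].

With polynomially bounded integral capacities, a maximum flow can be found sequentially in almost linear time [7]. It can also be found with $\tilde O(m+n^{1.5})$ work in $\tilde O(\sqrt n)$ parallel time [5]. Polylogarithmic time has been far more expensive. For binary capacities the problem is $\mathcal P$-complete [16]. For polynomial capacities it reduces to bipartite matching, and hence is in $\mathcal{RNC}$ [22, 25]. Cohen [9] records a work bound of $\tilde O(mn^{\omega+1})$ for this approach. Sankowski [27] later reduced the processor bound for matching to $\tilde O(n^\omega)$. The reduction from flows, however, creates a vertex for every unit of capacity, so it gives $\tilde O(m^\omega)$ work for unit capacities and more for larger ones. Chatterjee, Ghosh, Gurjar, Raj and Thierauf [6] recently placed bipartite matching in $\mathcal{NC}$. The streamlined version of their test by Kopparty and Saraf [23] uses a matrix of order $O(n^3)$.

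Better bounds are known for restricted problems. Undirected maximum flow can be approximated with near-linear work in polylogarithmic time [1]. For acyclic networks of depth $r$, Cohen [9] used path counts to find a $(1-\epsilon)$-approximation deterministically in $\tilde O(r^2\epsilon^{-2})$ time on $O(n^\omega)$ processors; see [18] for later uses of her method. She asked whether the dependence on the depth can be reduced, and whether path counts with other weights could find flows without a sequence of blocking flow phases.

We show that with random weights the dependence on the depth disappears.

**Theorem 1.1** *For every fixed $0<\gamma\le1$ there is a constant $c=O(\gamma^{-2})$ such that a Las Vegas algorithm on an EREW PRAM with $O(n^{\omega+\gamma})$ processors computes*

*i. a maximum flow in $O(\log^c n\,\log U)$ expected time, if the capacities are integers bounded by $U\ge2$;*

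*ii. a flow of value at least $(1-\epsilon)M^*$ in $O(\log^c n\,\log(n/\epsilon))$ expected time, for arbitrary finite capacities and $0<\epsilon<1$.*

*Arithmetic operations on input capacities are counted at unit cost.*

To our knowledge, no polylogarithmic-time algorithm uses polynomially less than $n^\omega$ work on dense graphs, even for reachability; see [3, 20] for the current tradeoffs. In this sense, randomized maximum flow with polynomial capacities is no more expensive than transitive closure. The factor $n^\gamma$ is unnecessary when few edges have finite capacity.

**Theorem 1.2** *Suppose that each capacity is infinite or an integer at most $U$, and that $M^*$ is finite. Let $N$ be the number of vertices plus the number of edges of finite capacity. A Las Vegas algorithm finds a maximum flow in $(\log NU)^{O(1)}$ expected time using $O(N^\omega)$ processors.*

Here $N=O(n)$ for networks with only vertex capacities, and for uncapacitated bipartite $b$-matching, however dense the graph.

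The ideas and the organization of the paper are as follows. Section 2 fixes terminology and lists the standard routines we use.

In Section 3 we find a common basis of two matrices. This problem was known to be in $\mathcal{RNC}$ [26], with a larger processor bound. We apply the isolation lemma [25] one random bit at a time, so that all polynomial entries have degree one. Isolation in stages also appears in [17]. Reading dual variables from a polynomial linear system is an idea from the sequential algorithms of Sankowski [28] and Harvey [19].

Section 4 proves Theorem 1.2. It is classical that the minors of a matrix $P$ of generically weighted path counts tell which sets of unit sources can be linked to which sets of unit sinks [24, 29]. Algebraic flow algorithms such as [8, 14] use matrices whose order grows with the total capacity. We observe that for generic diagonal matrices $D_1,D_2$, the minors of

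$$P+D_1PD_2$$

describe the same network with every capacity doubled. The reason is that an integral flow splits into two nearly equal halves, which is also the step behind Cohen's rounding algorithm. Each bit of the capacities therefore costs a few matrix operations. Recovering a flow by undoing all the doublings would be too expensive. Instead we follow one random half at each bit, which gives an unbiased estimate of a feasible flow, and we use such estimates to narrow the capacities.

Section 5 proves Theorem 1.1. We replace the edge capacities by a random structure with few capacitated edges. Its flows may badly overload an edge, but their expectation does not. We estimate the totals of this expected flow on blocks of the adjacency matrix, and then treat the blocks independently.

Section 6 lists open problems.

## 2. Preliminaries

Our subroutines are applied to instances of various sizes $N\le n^{O(1)}$. The following conventions always refer to the global parameter $n$.

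- The notation $\tilde O$ hides factors polylogarithmic in $n$.
- An integer is *short* if it has $\tilde O(1)$ bits.
- An algorithm is *fast* if it takes $\tilde O(1)$ parallel time. Its *work* is its total number of operations.
- An event holds *whp* if it fails with probability at most $n^{-C}$, where the constant $C$ may be chosen as large as we like.

A subroutine is stopped if it exceeds its resource bound, and the flows that we finally return are checked.

**Linear algebra.** We compute in $\mathbb F=\mathbb F_p$, where $p$ is a short prime larger than a suitable power of $n$. Such a prime can be found fast by sampling. By the Schwartz–Zippel lemma, a nonzero polynomial of degree $d$ vanishes at a random point with probability at most $d/p$.

For matrices with $O(N)$ rows and columns, products, determinants, inverses and bases of null spaces can be computed fast with $\tilde O(N^\omega)$ work, whp [21]. The same bounds hold for transitive closure.

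They also hold for the lexicographically first column basis (cf. [11]). To see this, divide the columns into halves $C_1,C_2$, and let the rows of $H$ span the left null space of $C_1$. Recurse in parallel on $C_1$ and $HC_2$. Before each call, make the matrix square by multiplying it on the left by a random matrix; whp this preserves all column dependencies.

**Networks.** A *network* is a directed multigraph with two kinds of edges. A *free* edge may carry any nonnegative amount. A *bounded* edge has a *window* $[l_e,h_e]$ with integers $0\le l_e\le h_e$, whose *width* is $h_e-l_e$. The *size* of a network is its number of vertices plus its number of bounded edges. The free edges are given by a Boolean matrix.

A *circulation* is a nonnegative flow that is conserved at every vertex. It is *feasible* if it respects all windows, and the network is feasible if it has such a circulation.

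A *rounding* of a circulation $f$ is an integral circulation that takes the value $\lfloor f_e\rfloor$ or $\lceil f_e\rceil$ on each edge $e$. By the integrality theorem for flows, a rounding always exists. It is feasible if $f$ is. We use the following randomized form of Cohen's rounding algorithm [9]; see also [15].

**Proposition 2.1** *Let $f$ be a circulation on $m$ edges whose values are short integers divided by a short power of two. A random rounding of $f$ with expectation $f$ can be computed fast with $\tilde O(m)$ work.*

**Proof:** Suppose all values are multiples of $\delta=2^{-j}$, where $j\ge1$. The edges carrying odd multiples form a graph with even degrees. Partition it into closed trails, ignoring directions. Push $\delta$ around each trail, in a direction chosen by a fair coin. Now all values are multiples of $2\delta$, the expectation is unchanged, and no value has crossed an integer. Repeat. ∎

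**Tables.** A *table problem* of order $N$ asks for a nonnegative $N\times N$ matrix $x$. Each row sum and each column sum must lie in a given window. Each entry must satisfy $x_{ab}\le u_{ab}$, where the *cap* $u_{ab}$ is a nonnegative integer or $\infty$.

Finding a flow with prescribed integral net outflows $b_v$ is a table problem. Put $\Sigma=\sum_v\max\{b_v,0\}$. Require row $v$ to sum to $\Sigma+b_v$ and column $v$ to sum to $\Sigma$. The off-diagonal caps are the edge capacities, and the diagonal caps are $\Sigma$. The off-diagonal part of a solution is the desired flow. Conversely, if a flow exists then an acyclic one exists. Its inflow at each vertex is at most $\Sigma$, so the diagonal can be filled in.

Suppose that $R$ divides $N$. Partition the rows into $R$ equal blocks $I$, and the columns into $R$ equal blocks $J$. The *$R$-block network* of the table problem has a vertex $o$, vertices $a$ and $(a,J)$ for each row $a$, and vertices $b$ and $(I,b)$ for each column $b$. Its edges are:

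- $o\to a$ and $b\to o$, with the windows of row $a$ and column $b$;
- $a\to(a,J)$ and $(I,b)\to b$, with windows from $0$ to the upper bound of the row or column;
- a *cell edge* $(a,J)\to(I,b)$ of capacity $u_{ab}$, for all $a\in I$ and $b\in J$.

Feasible circulations correspond to solutions of the table problem. The network has $O(NR)$ vertices, and $O(NR)$ edges other than cell edges.

## 3. Finding a common basis

Let $X,Y$ be $k\times N$ matrices over $\mathbb F$, with columns $X_e,Y_e$. A *basis* of such a matrix is a set of $k$ indices whose columns are independent. A *common basis* is a basis of both matrices.

**Theorem 3.1** *If $X$ and $Y$ have a common basis, one can be found fast with $\tilde O(N^\omega)$ work, whp.*

### 3.1. Splitting the weights

Assume that a common basis exists and that no column $Y_e$ is zero. Let $w\in\{0,1\}^N$ be a weight vector. Take indeterminates $z$, $\xi_1,\dots,\xi_N$ and $\rho=(\rho_1,\dots,\rho_k)^T$, and define

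$$A(z)=\sum_e \xi_e z^{w_e}X_eY_e^T,\qquad q_e=Y_e^TA(z)^{-1}\rho .$$

By the Cauchy–Binet formula, the monomials of $\det A(z)$ are $z^{w(B)}\prod_{e\in B}\xi_e$, one for each common basis $B$. In particular, $A(z)$ is invertible.

Let $d_e$ be the order of the rational function $q_e$ at $z=0$; it is negative at a pole. We show that $w=(w+d)+(-d)$ is a weight splitting in the sense of Frank [12].

**Proposition 3.2** *All $d_e$ are finite. A set is a common basis of minimum $w$-weight if and only if it is both a basis of $X$ of minimum $(w+d)$-weight and a basis of $Y$ of minimum $(-d)$-weight.*

**Proof:** Let $B$ be a common basis of minimum weight. Multiplying $X$ and $Y$ on the left by invertible matrices only applies an invertible linear substitution to $\rho$ in $q_e$. We may therefore assume that the rows are indexed by $B$ and that the columns in $B$ form an identity matrix in both. Then for $i\in B$ and $e\notin B$,

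$$q_e=\sum_{j\in B}Y_{je}\,q_j,\qquad q_i=\xi_i^{-1}z^{-w_i}\Big(\rho_i-\sum_{g\notin B}X_{ig}\,\xi_g z^{w_g}q_g\Big). \tag{1}$$

Form a digraph on the indices and a root. It has

- an arc of length $-w_i$ from the root to each $i\in B$;
- an arc $i\to e$ of length $0$ whenever $Y_{ie}\ne0$;
- an arc $e\to i$ of length $w_e-w_i$ whenever $X_{ie}\neq0$.

Apart from the root, this is the exchange graph of $B$. It has no negative cycle, because $B$ has minimum weight [30, Section 41.3]. Every index $v$ is reachable from the root. Let $\delta_v$ be its distance. We claim that $d_v=\delta_v$.

Iterating (1) expands $q_v$ as a formal power series in the $\xi_e$ with $e\notin B$. There is one term for each walk from the root to $v$. The term is a nonzero constant, times $z$ raised to the length of the walk, times a monomial in $\rho$ and the $\xi^{\pm1}$. This monomial determines how often the walk visits each vertex.

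Take a shortest path to $v$ with as few arcs as possible. Suppose another walk has the same monomial. Then it visits the same vertices once each, so it has the same length. Thus all its arcs are tight for $\delta$. Where it first leaves our path, it skips forward along that path. This yields a shortest path with fewer arcs, a contradiction. Hence the term of our path is not cancelled.

It follows that $z^{-\delta_v}q_v$ is a series with no negative powers of $z$ that does not vanish at $z=0$. The same is true of $z^{-w(B)}\det A(z)$. Their product does not vanish at $z=0$ either. So the polynomial $q_v\det A(z)$ has order $\delta_v+w(B)$, which proves the claim.

If $B-i+e$ is a basis of $Y$, then $Y_{ie}\ne0$, and so $d_e\le d_i$. If $B-i+e$ is a basis of $X$, then $X_{ie}\neq0$, and so $w_i+d_i\le w_e+d_e$. A basis that no single exchange improves has minimum weight. This proves the "only if" part. The converse holds because the two weight vectors add up to $w$. ∎

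**Proposition 3.3** *The numbers $d_e$ can be computed, up to a common additive constant, fast with $\tilde O(N^\omega)$ work, whp.*

**Proof:** Substitute random values for $\xi$ and $\rho$. Whp $A(1)$ remains invertible, and the lowest coefficients of $\det A(z)$ and of all $q_e\det A(z)$ remain nonzero. The orders are then unchanged.

Write $A(1+y)=A(1)+yA_1$. Then

$$A(1+y)^{-1}\rho=\sum_{j\ge0}v_jy^j,\qquad v_j=\big(-A(1)^{-1}A_1\big)^jA(1)^{-1}\rho .$$

Repeated squaring gives $v_0,\dots,v_k$ with $O(\log k)$ matrix products. Find a nontrivial relation $\sum_{j=0}^k c_jv_j=0$, and put $c(y)=\sum_j c_jy^{k-j}$.

We have $\sum_jc_jv_{j+l}=0$ for every $l\ge0$. Hence $c(y)A(1+y)^{-1}\rho$ is a vector of polynomials of degree less than $k$. Three matrix products compute its coefficients, multiply it by $Y^T$, and substitute $y=z-1$. The results are the polynomials $c(z-1)q_e$, and we read off their orders. ∎

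**Proposition 3.4** *Given a $k\times N$ matrix of rank $k$ with short column weights, we can compute a $k\times N$ matrix whose bases are exactly its minimum weight bases. The computation is fast and takes $\tilde O(N^\omega)$ work, whp.*

**Proof:** Sort the columns by weight and find the first basis $B_0$, which has minimum weight. Use row operations to make it an identity matrix, and index the rows by $B_0$. If entry $(i,e)$ is nonzero, then the weight of $i$ is at most that of $e$. Erase the entries for which this inequality is strict.

Consider the determinant on a column set $B$ before the erasure. Each of its nonzero terms matches $B_0$ to $B$. If $B$ has the same weight as $B_0$, no such term contains an erased entry. Otherwise every such term does. ∎

### 3.2. The algorithm

**Algorithm 3.5** [Find a common basis]

i. **Repeat** $q=O(\log n)$ times:

 (1) Delete the indices with $Y_e=0$. Choose each $w_e\in\{0,1\}$ uniformly at random.

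 (2) Compute $d$ by Proposition 3.3.

 (3) Apply Proposition 3.4 to $X$ with weights $w+d$, and to $Y$ with weights $-d$.

ii. Output $\{e: Y_e^T(XY^T)^{-1}X_e=1\}$.

**Proof of Theorem 3.1:** By Proposition 3.2, each iteration retains exactly the common bases of minimum weight. Thus the survivors are the common bases of lexicographically minimum weight, for independent uniform weight vectors in $\{0,1\}^q$.

We now use the isolation argument of [25]. Fix the weight vectors of all indices except $e$. At most one weight vector for $e$ creates a tie between the best basis containing $e$ and the best basis avoiding it. So the survivor $B$ is unique with probability at least $1-N2^{-q}$.

In that case, the Cauchy–Binet formula shows that $\det(XY^T)\neq0$. It also shows that $\det(XY^T-X_eY_e^T)$ is $0$ for $e\in B$ and is $\det(XY^T)$ otherwise. The ratio of these two determinants is $1-Y_e^T(XY^T)^{-1}X_e$, so step ii outputs $B$. The resource bounds follow from Propositions 3.3 and 3.4. ∎

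For square matrices $F,H$ of the same order, recall the identity

$$\det(F+H)=\sum_{|S|=|T|}\pm\det F[S,T]\,\det H[\bar S,\bar T]. \tag{2}$$

Here $F[S,T]$ is the submatrix with rows $S$ and columns $T$, and an empty determinant equals $1$.

**Corollary 3.6** *If $F,H$ have order $N$ and $\det(F+H)\ne0$, then a nonzero term of (2) can be found fast with $\tilde O(N^\omega)$ work, whp.*

**Proof:** Take $X=[\,\mathrm{Id}\ \ H\,]$ and $Y=[\,F^T\ \ \mathrm{Id}\,]$. The indices $S$ in the first half, together with the indices $\bar T$ in the second half, form a common basis exactly when the term of $(S,T)$ is nonzero. ∎

## 4. Networks with few bounded edges

**Theorem 4.1** *Given a feasible network of size $N$ with short windows, an integral feasible circulation can be found fast with $\tilde O(N^\omega)$ work, whp.*

### 4.1. Linked pairs

An *element of level $i$* is a bounded edge whose window is either $[0,2^i]$ or $[2^i,2^i]$. We call it *optional* in the first case and *forced* in the second.

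Writing $l_e$ and $h_e-l_e$ in binary replaces each bounded edge by parallel elements. So we may assume that the bounded edges are $\tilde O(N)$ elements, of levels at most $L=\tilde O(1)$.

**Definition 4.2** Let $0\le i\le L+1$.

i. $K_i$ is the set of elements of level less than $i$.

ii. The network $\mathcal N_i$ consists of the free edges and the elements of level at least $i$, with all windows divided by $2^i$.

iii. A pair $(S,T)$ of subsets of $K_i$ is *$i$-linked* if $\mathcal N_i$ has an integral flow that respects its windows and has the following supplies and demands. Each $e\in S$ supplies one unit at the head of $e$, and each $e\in T$ demands one unit at the tail of $e$.

iv. For $i\le L$, a *split* of $(S,T)$ consists of a set $W$ of elements of level $i$, containing all the forced ones, together with partitions
$$S\cup W=S'\sqcup S'',\qquad T\cup W=T'\sqcup T''.$$
Its *halves* are $(S',T')$ and $(S'',T'')$.

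Thus $(\emptyset,\emptyset)$ is $0$-linked exactly when the network is feasible. At the other extreme, $\mathcal N_{L+1}$ has only free edges.

The next statement is an instance of the integer decomposition property of flows [4].

**Proposition 4.3** *For $i\le L$, every $i$-linked pair has a split whose halves are $(i+1)$-linked.*

**Proof:** Take a flow that links $(S,T)$, and let $W$ be the set of elements of level $i$ that it uses. Deleting the elements of level $i$ leaves a flow with supplies $S\cup W$ and demands $T\cup W$. This flow respects the windows of $\mathcal N_{i+1}$ multiplied by two.

Make it a circulation $f$ by adding a new vertex, with one auxiliary edge of flow $1$ for each supply and each demand. Let $f'$ be a rounding of $f/2$. Then $f''=f-f'$ is also a rounding of $f/2$. Both respect the windows of $\mathcal N_{i+1}$, which are integral. Each auxiliary edge is used by exactly one of $f'$ and $f''$, and this defines the two partitions. ∎

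### 4.2. The matrices of a network

We compute square matrices $P_{L+1},P_L,\dots,P_0$. The rows and columns of $P_i$ are indexed by $K_i$ together with a set $I_i$ of *inner* indices. For $S,T\subseteq K_i$ with $|S|=|T|$, write

$$P_i\langle S,T\rangle=\det P_i[S\cup I_i,\;T\cup I_i].$$

If $|S|\ne|T|$, this quantity is defined to be $0$. We choose the prime $p$ so that $p/2^L$ exceeds a suitable power of $n$; it is still short.

The matrix $P_{L+1}$ has no inner indices. Its entry $(e,e')$ is a random field element if some path of free edges, possibly empty, leads from the head of $e$ to the tail of $e'$. The other entries are $0$. A pair is $(L+1)$-linked exactly when such paths give a perfect matching between $S$ and $T$. This holds exactly when $P_{L+1}\langle S,T\rangle$ is a nonzero polynomial in the random entries.

**Algorithm 4.4** [Compute $P_i$ from $P_{i+1}$]

i. Write $P_{i+1}=\begin{pmatrix}A&B\\ C&H\end{pmatrix}$, where the first block is indexed by $K_{i+1}$.

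ii. Choose random diagonal matrices $D_1,D_2$ indexed by $K_{i+1}$. Choose a diagonal matrix $Z$ with random entries at the optional elements of level $i$ and zeros elsewhere. Put

$$Q_i=\begin{pmatrix}A&B&0\\ C&H&0\\0&0&0\end{pmatrix}
+\begin{pmatrix}D_1AD_2&0&D_1B\\0&0&0\\ CD_2&0&H\end{pmatrix}
+\begin{pmatrix}Z&0&0\\0&0&0\\0&0&0\end{pmatrix}. \tag{3}$$

All indices of $Q_i$ outside $K_i$ are inner, including the elements of level $i$.

iii. In the block of $Q_i$ formed by the inner rows and columns, find a nonsingular submatrix of largest order. Let $P_i$ be its Schur complement in $Q_i$, with the remaining inner rows and columns relabeled by a common set $I_i$.

The submatrix in step iii is found by taking a column basis of the block, and then a row basis of these columns. By the determinant formula for Schur complements, $P_i\langle S,T\rangle$ is nonzero exactly when $Q_i\langle S,T\rangle$ is.

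Apply (2) twice to the sum (3). A nonsingular submatrix of $Z$ is principal and contains only optional elements of level $i$. The two copies of $I_{i+1}$ must go to the first and second summands, respectively. Hence

$$Q_i\langle S,T\rangle=\sum_{\text{splits of }(S,T)}\pm\ \mu\cdot P_{i+1}\langle S',T'\rangle\,P_{i+1}\langle S'',T''\rangle, \tag{4}$$

where

$$\mu=\prod_{e\text{ of level }i,\ e\notin W}Z_{ee}\ \prod_{e\in S''}(D_1)_{ee}\ \prod_{e\in T''}(D_2)_{ee}.$$

Different splits have different monomials $\mu$.

**Proposition 4.5** *If the network is feasible, then whp $P_0\langle\emptyset,\emptyset\rangle\ne0$, and all the matrices have order $\tilde O(N)$ and are computed fast with $\tilde O(N^\omega)$ work.*

**Proof:** Before making any random choices, apply Proposition 4.3 repeatedly, starting from $(\emptyset,\emptyset)$. This gives a binary tree with $2^i$ pairs at level $i$, all of them $i$-linked. The children of a pair are the halves of one of its splits.

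The minor of a leaf is a nonzero polynomial of degree $\tilde O(N)$ in the entries of $P_{L+1}$. Next, fix $P_{i+1}$, and suppose that the minors of both children of a pair at level $i$ are nonzero. By (4), the minor of that pair in $Q_i$ is a nonzero polynomial of degree $\tilde O(N)$ in the fresh variables $D_1,D_2,Z$. A union bound shows that all minors in the tree are nonzero, except with probability $2^{L+2}\tilde O(N)/p$.

If some $Q_i\langle S,T\rangle$ is nonzero, then the inner rows of $Q_i$ are independent. The inner block then has nullity at most $|K_i|$. This nullity equals $|I_i|$. Therefore $P_i$ has order at most $2|K_i|$, and $Q_i$ has order at most $3|K_{i+1}|$. There are $\tilde O(1)$ levels, so the resource bounds follow. ∎

### 4.3. Sampling from a feasible circulation

Fix matrices with $P_0\langle\emptyset,\emptyset\rangle\neq0$.

**Algorithm 4.6** [Random descent]

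i. $(S_0,T_0)\leftarrow(\emptyset,\emptyset)$.

ii. **For** $i=0,\dots,L$:

 (1) Find a split of $(S_i,T_i)$ whose term in (4) is nonzero. Declare the elements of its set $W$ to be *used*.

 (2) Let $(S_{i+1},T_{i+1})$ be one of its halves, chosen by a fair coin.

The invariant $P_i\langle S_i,T_i\rangle\ne0$ guarantees that a suitable split exists. To find it, apply Corollary 3.6 twice: first to separate the third summand of (3) from the other two, and then to separate those two. A descent is therefore fast and takes $\tilde O(N^\omega)$ work.

When discussing the distribution of a descent, we condition each call to Corollary 3.6 on its success. The actual algorithm can be coupled to agree with this process whp.

**Proposition 4.7** *Whatever rule, deterministic or random, selects the splits in step (1), there is a feasible circulation that carries $2^i\Pr[e\text{ is used}]$ on each element $e$ of level $i$.*

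**Proof:** A used element of level $i$ faces $L+1-i$ fair coins. Hence

$$\Pr[e\in S_{L+1}]=\Pr[e\in T_{L+1}]=2^{\,i-L-1}\Pr[e\text{ is used}].$$

The final pair has a nonzero minor in $P_{L+1}$, so it is linked by some flow $g$ on the free edges. Consider the flow $2^{L+1}\mathbb E[g]$. In it, each element $e$ supplies $2^i\Pr[e\text{ is used}]$ at its head and demands the same amount at its tail. Putting this amount on $e$ gives a circulation. The circulation respects all windows, since forced elements are always used. ∎

### 4.4. The flow on the bounded edges

**Proposition 4.8** *Under the assumptions of Theorem 4.1 and within its bounds, we can assign integers to the bounded edges so that the assignment extends to a feasible circulation.*

**Proof:** We narrow the windows in rounds. In a round, we break the current windows into elements, build the matrices, and run $O(\log n)$ independent descents.

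For a bounded edge $e$, each descent gives a number in $[l_e,h_e]$: the sum of $2^i$ over its used elements, where $i$ is the level of the element. By Proposition 4.7, the expectations of these numbers are the values $\bar f_e$ of a feasible circulation. Let $\Delta_e=h_e-l_e$. By Hoeffding's inequality, whp the average $\hat f_e$ over the descents satisfies $|\hat f_e-\bar f_e|\le\Delta_e/8$ for all $e$.

Intersect the window of $e$ with $[\lfloor \hat f_e-\Delta_e/8\rfloor,\ \lceil \hat f_e+\Delta_e/8\rceil]$. The circulation $\bar f$ is still feasible, and the new width is less than $\Delta_e/4+2$. After $\tilde O(1)$ rounds, every width is at most $2$.

Now represent the optional part of each window by at most two elements of level $0$. Build the matrices once more, and find a split at level $0$ with a nonzero term. Apply Proposition 4.7 to a rule that always begins with this split. Every element is then used with probability $0$ or $1$, and we know which. This gives the required integers. ∎

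### 4.5. The flow on the free edges

**Proof of Theorem 4.1:** Fix the flow on the bounded edges by Proposition 4.8. It remains to meet prescribed net outflows using free edges. As in Section 2, this is a feasible table problem with exact row and column sums. All its caps may be taken to be $0$ or $\infty$. Pad it with zero rows and columns so that its order $N'\le2N$ is a power of two.

In the 2-block network, delete the cell edges of capacity $0$. The remaining cell edges are free, so the network has size $O(N')$. Apply Proposition 4.8 to it. The values on the edges $a\to(a,J)$ and $(I,b)\to b$ are exact row and column sums for the four blocks. They define four independent feasible table problems of order $N'/2$, which we solve recursively in parallel. A problem of order $1$ is trivial.

The recursion has logarithmic depth. Since $\omega\ge2$, the total work is

$$\sum_j4^j\,\tilde O\big((N'/2^j)^\omega\big)=\tilde O(N^\omega). \qquad∎$$

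**Proof of Theorem 1.2:** Use $NU$ as the global parameter, so that all capacities are short. Add an edge $t\to s$ with window $[F,F]$. Find the largest feasible integer $F\le NU$ by binary search, running the algorithm of Theorem 4.1 at each step and checking its output. Finally, verify by transitive closure that the flow has no augmenting path, and start again if the check fails. By Brent's scheduling principle, the polylogarithmic factors in the work can be moved into the running time. ∎

## 5. General networks

### 5.1. Respecting capacities in expectation

**Proposition 5.1** *Consider a feasible network with $N$ vertices and short windows. Suppose that all but $O(N)$ of its bounded edges are* cell edges*: they have windows $[0,u_e]$ and form a simple bipartite graph, directed from a set $A$ to a disjoint set $B$. There is a distribution on integral circulations $f$ such that*

*i. $f$ always respects the windows of all edges other than cell edges;*

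*ii. $\mathbb E[f_e]\le\alpha u_e$ for every cell edge, where $\alpha=O(\log^7n)$ is a known power of two.*

*We can sample from this distribution fast with $\tilde O(N^\omega)$ work, whp.*

The proof uses two standard facts. A graph with degrees $d_v$ is a *$\phi$-expander* if $|\partial S|\ge\phi\min\{d(S),d(\bar S)\}$ for every vertex set $S$. Here $\partial S$ is the set of edges with exactly one end in $S$.

First, for some $\phi=\Omega(1/\log n)$, cutting recursively along sparse cuts leaves vertex-disjoint $\phi$-expanders that contain at least half of the edges. Repeating this partitions the edges of any graph of polynomial size into $\phi$-expanders, with each vertex in at most $\lambda=O(\log n)$ of them.

Second, let $r_e$ be the effective resistance of an edge $e$. Keep each edge independently with probability $p_e\ge\min\{1,C\epsilon^{-2}r_e\log n\}$, for a large constant $C$, and give it weight $1/p_e$. Then whp every cut is preserved within a factor $1\pm\epsilon$ [31, 32]. In a $\phi$-expander, Cheeger's inequality gives $r_{ab}\le4\phi^{-2}/\min\{d_a,d_b\}$.

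We will restore the exact degrees after sampling, a step that is also used in the sparsification of Eulerian graphs [10].

**Proof:** Put $\kappa=32C\phi^{-4}\log n$ and $p_j=\min\{1,\kappa2^{-j}\}$ for $0\le j\le\lceil\log N\rceil$. Delete the cell edges. Then, for each bit position $i$ of the capacities and each $j$, do the following.

- Form a set $E_{ij}$ by including each cell edge with $u_e\ge2^i$ independently with probability $p_j$.
- For $a\in A$, add a vertex $a_{ij}$ and an edge $a\to a_{ij}$. For $b\in B$, add a vertex $b_{ij}$ and an edge $b_{ij}\to b$. These *port edges* have window $[0,\lambda2^{i+j}]$.
- For each $(a,b)\in E_{ij}$, add free edges $a_{ij}\to b$ and $a\to b_{ij}$.

The new network has size $\tilde O(N)$. We first show that it is feasible whp.

Fix an integral feasible circulation $f^*$ of the original network. Let $G_i$ consist of the cell edges on which bit $i$ of $f^*$ is $1$. These edges have $u_e\ge2^i$. Partition $G_i$ into $\phi$-expanders as above. The partition is used only in the analysis, and it does not depend on the sets $E_{ij}$.

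Consider one of the expanders, with degrees $d_v$. For its edge $e=(a,b)$, let $j(e)=\lceil\log\min\{d_a,d_b\}\rceil$. Give $e$ the weight $w_e=1/p_{j(e)}$ if $e\in E_{i,j(e)}$, and weight $0$ otherwise. By the choice of $\kappa$, whp these weights preserve all cuts within a factor $1\pm\phi/2$. In particular, the weighted degrees $d'_v$ satisfy $|d'_v-d_v|\le\phi d_v/2$.

Define $\sigma_v=d_v-d'_v$ for $v\in A$ and $\sigma_v=d'_v-d_v$ for $v\in B$. These numbers sum to zero, and for every vertex set $S$ of the expander,

$$|\sigma(S)|\le\tfrac{\phi}{2}\min\{d(S),d(\bar S)\}\le\tfrac12|\partial S|\le w(\partial S).$$

By the max-flow min-cut theorem, some signed flow with absolute value at most $w_e$ on each edge has net outflows $\sigma$. Adding it to $w$ gives a nonnegative vector $x$. This vector is supported on the sampled edges, and its degrees are exactly $d_v$.

Replace the flow of $2^i$ on each edge of the expander by $2^ix_e$. Route this amount through the port with indices $i,j(e)$ at an endpoint of $e$ of smaller degree. Conservation is maintained. The expander sends at most $2^id_v\le2^{i+j}$ through any port $v_{ij}$ that it uses, and $v$ lies in at most $\lambda$ expanders of $G_i$. So all port windows are respected, and the new network is feasible whp.

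Now apply Theorem 4.1 to the new network. For a cell edge $e$, let $f_e$ be the total flow on the free edges added for $e$. This defines a circulation that satisfies (i). Each of these free edges carries at most the capacity of its port edge. Therefore, whichever solution is returned,

$$f_e\le\sum_{i:\,2^i\le u_e}\ \sum_j2\lambda2^{i+j}\,\mathbf 1[e\in E_{ij}].$$

The right side has expectation at most $4\lambda\kappa(\lceil\log N\rceil+1)u_e=O(\log^7n)\,u_e$. Conditioning on the success of the algorithm at most doubles this. The conditional distribution of $f$ has the required properties. ∎

### 5.2. Approximate tables

Averaging samples until every cell edge is close to its expectation could take polynomially many samples. Instead we estimate only the flows into and out of blocks. Fix

$$R=\max\{4,\lceil n^{\gamma/9}\rceil\}.$$

**Proposition 5.2** *Consider a feasible table problem whose order $N\le nR$ is a power of $R$, and whose windows and caps are bounded by $n^{O(1)}$. Whp we can compute a nonnegative integral matrix $x$ such that*

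*i. $x_{ab}\le\beta u_{ab}$ for all $a,b$, where $\beta=(\log n)^{O(\gamma^{-2})}$ is a known power of two;*

*ii. every row sum and column sum is within distance $4N$ of its window.*

*The computation is fast and takes $\tilde O(N^\omega R^{\omega+2})$ work.*

**Algorithm 5.3** [Find an approximate table]

i. If $N=1$, return an integer that satisfies the constraints.

ii. Form the $R$-block network.

iii. **While** some edge other than a cell edge has width greater than $2$:

 (1) Draw $O(R^2\log n)$ independent samples by Proposition 5.1. Let $\hat f$ be their average.

 (2) For each edge $e$ other than a cell edge, let $\Delta_e$ be its width. Intersect its window with
 $$\big[\lfloor\hat f_e-\Delta_e/(2R)\rfloor,\ \lceil\hat f_e+\Delta_e/(2R)\rceil\big].$$

 (3) Multiply the capacities of the cell edges by $\alpha$.

iv. For each pair of blocks $(I,J)$, form a table problem on $I\times J$. It has the current caps, the window of $a\to(a,J)$ for row $a$, and the window of $(I,b)\to b$ for column $b$. Solve these $R^2$ problems recursively in parallel, and combine the results.

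**Proof of Proposition 5.2:** Suppose that the network is feasible at the start of an iteration of step iii. Let $\bar f$ be the expectation of a sample. On each edge other than a cell edge, all samples lie in the window. So Hoeffding's inequality gives $|\hat f_e-\bar f_e|\le\Delta_e/(2R)$ on all these edges, whp. On cell edges, $\bar f_e\le\alpha u_e$. Thus $\bar f$ is a feasible circulation at the end of the iteration.

It follows that the network is still feasible in step iv. Hence all $R^2$ subproblems are feasible.

An iteration reduces a width $\Delta$ to less than $\Delta/R+2$, so step iii makes $O(1/\gamma)$ iterations. The recursion has depth $O(1/\gamma)$. Each cap is therefore multiplied by at most $\alpha^{O(\gamma^{-2})}$ before step i enforces it. This proves (i).

For (ii), let $\eta(N)$ bound the distance of a row or column sum from its window, so that $\eta(1)=0$. Fix a circulation that is feasible in step iv. The computed sum of row $a$ within block $J$ differs from the flow on $a\to(a,J)$ by at most $\eta(N/R)+2$. The flows on these $R$ edges add up to a number in the window of row $a$. Columns are treated in the same way. Therefore $\eta(N)\le R\,(\eta(N/R)+2)$, which gives

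$$\eta(N)\le2(R+R^2+\dots+N)\le4N.$$

At depth $j$ there are $R^{2j}$ problems. Each draws $\tilde O(R^2)$ samples in a network with $O(N/R^{j-1})$ vertices. The work at this depth is

$$\tilde O\big(R^{2j+2}(N/R^{j-1})^\omega\big)\le\tilde O(N^\omega R^{\omega+2}). \qquad∎$$

### 5.3. Obtaining a maximum flow

**Proposition 5.4** *Suppose that the capacities of $G$ are integers at most $n^2$. Whp we can find an integral $s$-$t$ flow of value at least $M^*/(2\beta)$, fast and with $\tilde O(n^\omega R^8)$ work.*

**Proof:** Assume $M^*\ge1$. We try all powers of two $F\le n^4$ in parallel, and return the best valid flow found. Consider the choice with $F\le M^*<2F$.

Let $N$ be the least power of $R$ that is at least $n$. Let $\Gamma$ be the least power of two that is at least $16nN$. Multiply all capacities by $\Gamma$, and form the table problem for sending $\Gamma F$ units from $s$ to $t$. Pad it to order $N$ with zero caps and zero sums. This problem is feasible, so we may apply Proposition 5.2. The work is $\tilde O((nR)^\omega R^{\omega+2})\le\tilde O(n^\omega R^8)$.

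Put flow $x_{ab}/(\beta\Gamma)$ on each edge $(a,b)$ of $G$. This respects the original capacities. Add a return edge $t\to s$ with flow $F/\beta$. The imbalance at each vertex is now at most $8N/(\beta\Gamma)$. Remove the imbalances by auxiliary edges to and from a new vertex. The total flow on these edges is at most

$$8nN/(\beta\Gamma)\le1/(2\beta).$$

Round the resulting circulation by Proposition 2.1. The probability that some auxiliary edge receives nonzero flow is at most $1/(2\beta)$. Since $F$ and $\beta$ are powers of two, $F/\beta$ is either an integer or lies in $[1/\beta,1)$. So the return edge receives at least $F/\beta$ with probability at least $1/\beta$.

With probability at least $1/(2\beta)$, we therefore obtain an integral $s$-$t$ flow in $G$ of value at least $F/\beta>M^*/(2\beta)$. We perform $O(\beta\log n)$ independent roundings in parallel. ∎

**Proof of Theorem 1.1:** For part i we use Gabow's capacity scaling [13]. The bits of the capacities are revealed in $O(\log U)$ phases, starting with the most significant. Each phase begins by doubling the maximum flow of the previous phase. The maximum flow of the residual network is then at most $m\le n^2$, so residual capacities may be truncated at $n^2$.

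Within a phase, we repeatedly apply Proposition 5.4 to the residual network and augment. Each augmentation removes at least a $1/(2\beta)$ fraction of the missing flow, which is an integer. Thus $O(\beta\log n)$ augmentations give a maximum flow whp. We verify this by transitive closure, and continue if the check fails.

A phase takes $(\log n)^{O(\gamma^{-2})}$ expected time and $\tilde O(n^{\omega+8\gamma/9})$ expected work. Hence $O(n^{\omega+\gamma})$ processors suffice.

For part ii, assume $M^*>0$. Let $\tau$ be the largest value of the minimum capacity along an $s$-$t$ path. It is found by binary search over the sorted capacities, using transitive closure. We have $\tau\le M^*\le n^2\tau$. Truncate the capacities at $n^2\tau$, which does not change $M^*$. Then round them down to multiples of $\epsilon\tau/n^2$. Every cut loses at most $\epsilon\tau\le\epsilon M^*$. In these units the capacities are integers at most $n^4/\epsilon$, and part i applies. ∎

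**Remark 5.5** [Cuts and blocking flows] One more transitive closure gives a minimum cut within the bounds of Theorem 1.1(i). A maximum flow is also a blocking flow. Hence, for polynomial capacities, blocking flows in networks of any depth can be found in polylogarithmic expected time on $O(n^{\omega+\gamma})$ processors.

## 6. Open problems

**Deterministic algorithms.** Cohen's question about the depth [9] concerns deterministic algorithms, and we have answered only its randomized version. Deterministic polylogarithmic time for polynomial capacities follows from [6], but with many more processors. Can our processor bound be attained without randomness?

**The factor $n^\gamma$.** This factor, and the large degree of the polylogarithm, both come from the loss of $\alpha$ in each iteration of Algorithm 5.3. A version of Proposition 5.1 with $\alpha=1+1/\log^2n$ would allow constant $R$. We do not know whether such a sampler exists.

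**Minimum cost flow.** Our doubling operation handles large capacities at logarithmic cost. We know of no similar operation for costs. Can minimum cost flows with polynomial costs and capacities be found in polylogarithmic time with nearly $n^\omega$ work?
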